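\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\top}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\AAA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nh}[1]{\|#1\|_{\mathcal H}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{A Dichotomy for Policy Gradient Methods in Linear Quadratic Control with Stationary Random Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the optimization of a static state feedback gain in discrete-time linear quadratic problems whose parameters are functions of a stationary process $\xi$ and of an independent white noise. When $\xi$ is i.i.d., the policy gradient method is known to converge globally on all such problems. We prove that no other stationary process has this property. For every $\xi$ that is not i.i.d., however weak its dependence, some problems have local minima that are worse than the best gain by any prescribed factor. Moreover, approximating the optimal cost within any constant factor is NP-hard, even when the zero gain is stabilizing.

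We also determine, up to an absolute constant, how much dependence a problem of given conditioning is guaranteed to tolerate. Let $\psi$ be the one-step $\psi$-mixing coefficient of $\xi$ and $\kappa$ the normalized cost of the initial gain. If $\psi\kappa\le 1/100$, the method with exact gradients converges linearly to the best gain. Spurious local minima and NP-hardness both occur with $\psi\kappa\le 34$.

\noindent{\bf Key words}: linear quadratic optimal control, random parameters, policy gradient method, mixing, spurious local minima, NP-hardness

\noindent{\bf AMS subject classification}: 49N10, 93E20, 68Q17, 60G10
\end{abstract}

\section{Introduction}
Discrete-time linear quadratic (LQ) control with random parameters was introduced by Kalman~\cite{kalman}, and its Riccati theory is classical~\cite{athans,koning}. It models random sampling intervals, fluctuating gains and uncertain economic coefficients. The theory assumes that the parameters are independent across time. In practice they are usually somewhat correlated, in a way that the designer does not know.

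Policy gradient methods seem well suited to this situation, because they use only the cost of a feedback matrix and need no model of the noise. Fazel et al.~\cite{fazel} proved their global convergence for constant parameters. Hambly et al.~\cite{hambly} treated additive noise on a finite horizon, and Gravell et al.~\cite{gravell} treated structured multiplicative noise. Li~\cite{li} removed the structure, allowing the matrices of the dynamics and of the cost to have a general joint law. Du et al.~\cite{du} analyzed Q-learning in a similar setting. The structural hypothesis that remains in these works is independence in time.

Less is known without it. For Markov jump systems, global convergence holds when the gain may depend on the observed mode~\cite{jansch}. That policy class is closed under policy improvement, a property whose role was identified by Bhandari and Russo~\cite{bhandari}. For parameters that are drawn once and then frozen, Fujinami et al.~\cite{fujinami} proved convergence when the plants are close to each other, while Shakeri et al.~\cite{shakeri} found numerically a spurious minimum for two plants. Static design is also known to be NP-hard under constraints on the gain~\cite{blondel} and under output feedback~\cite{ahmadi,lofberg}. These results do not say which parameter processes preserve global convergence for an unconstrained state feedback gain.

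In this study we answer that question for all stationary processes. Independence turns out to be necessary as well as sufficient for convergence on all problems, and each dependent process makes the problem computationally hard. We then quantify the transition, which extends the exact-gradient theorem of~\cite{li} to weakly dependent parameters.

\subsection{Problem formulation and preliminaries}
Let $\xi=(\xi_t)_{t\ge1}$ be a stationary process with values in a measurable space. We call it the \emph{environment}. A \emph{problem driven by $\xi$} consists of an i.i.d.\ sequence $w=(w_t)_{t\ge1}$, an initial state $x_0\in\R^n$, and measurable matrix-valued maps $A,B,Q,R$. The three objects $\xi,w,x_0$ are independent. With $A_t=A(\xi_t,w_t)$, and likewise for $B,Q,R$, the system and the cost are
\[
x_{t+1}=A_{t+1}x_t+B_{t+1}u_t,\qquad
J(u)=\E\sum_{t=0}^\infty\big(x_t\T Q_{t+1}x_t+u_t\T R_{t+1}u_t\big),
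\]
where $u_t\in\R^m$. When $\xi$ is i.i.d., this is the model of~\cite{li}. The following assumption is part of the definition of a problem.

\begin{assumption}
$Q_t$ and $R_t$ are positive semi-definite. The variables $\|A_1\|^2$, $\|B_1\|^2$, $\|Q_1\|$, $\|R_1\|$ and $|x_0|^2$ are integrable. The smallest eigenvalues $\sigma_Q,\sigma_R,\mu$ of $\E Q_1$, $\E R_1$ and $\Sigma_0=\E x_0x_0\T$ are positive.
\end{assumption}

For $L\in\R^{m\times n}$, let $C(L)\in(0,\infty]$ be the cost of $u_t=-Lx_t$. Put
\[
U_{ad}=\{L:C(L)<\infty\},\qquad C^*=\inf_L C(L),\qquad \kappa(L)=\frac{C(L)}{\mu\sigma_Q}\ge1 .
\]
By Fatou's lemma $C$ is lower semicontinuous, and $C(L)\ge\mu\sigma_R\|L\|_F^2$. Hence $C$ attains its minimum on every closed set that meets $U_{ad}$. The policy gradient method is
\begin{equation}\label{pg}
L_{k+1}=L_k-\eta\nabla C(L_k).
\end{equation}

We measure dependence by the $\psi$-mixing coefficients~\cite{bradley}
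\[
\psi(k)=\sup\left|\frac{\Prob(F\cap F')}{\Prob(F)\Prob(F')}-1\right|,\qquad \psi:=\psi(1).
\]
The supremum is over $t\ge1$ and non-null events $F\in\sigma(\xi_1,\dots,\xi_t)$ and $F'\in\sigma(\xi_s:s\ge t+k)$. Thus $\psi=0$ exactly when $\xi$ is i.i.d. Let $\FF_t=\sigma(x_0,\xi_s,w_s:s\le t)$. If $Z$ is an integrable positive semi-definite matrix that depends only on $(\xi_s,w_s)_{s\ge t+k}$, then
\begin{equation}\label{mix}
(1-\psi(k))\,\E Z\preceq\E[Z\mid\FF_t]\preceq(1+\psi(k))\,\E Z\quad\text{a.s.}
\end{equation}
To see this, integrate out $w$ and approximate $z\T Zz$ by simple functions, for each rational vector $z$.

A problem is \emph{finite} if $w_t$ is uniform on a finite set, $A$ and $B$ depend on $\xi_t$ only through a finite partition, $Q=\Sigma_0=I$, and $R\succeq I$ is constant. As the input of an algorithm, a finite problem has rational entries and is given by listing $R$ and the values of $A$ and $B$.

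\subsection{Our contributions}
\begin{itemize}
\item We characterize the environments for which local minima are always global. They are exactly the i.i.d.\ ones. No Markov, ergodic or mixing hypothesis is made.
\item For each fixed environment that is not i.i.d., we prove that constant-factor approximation is NP-hard. If the environment is also $\psi$-mixing, then deciding whether a stabilizing gain exists is NP-hard.
\item We prove gradient dominance and linear convergence when $\psi\kappa\le1/100$. The condition is optimal up to the constant, both for the landscape and for computational complexity.
\end{itemize}

\subsection{Notations}
We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. For a process $z$, we put $\nh{z}^2=\sum_{t\ge0}\E|z_t|^2$. Adapted means adapted to $(\FF_t)$. A fair sign is a uniform variable on $\{-1,1\}$.

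\subsection{Outline}
Section~\ref{s:main} states the results. Section~\ref{s:ex} presents an example with a closed-form cost and proves Theorem~\ref{t:sharp}. Sections~\ref{s:weak} and~\ref{s:dep} prove Theorems~\ref{t:weak} and~\ref{t:main}. The lemmas are proved in Appendix~\ref{s:app}.

\section{Main results}\label{s:main}
The principal result is Theorem~\ref{t:main}. We begin with the positive statement, which contains the i.i.d.\ case.

\subsection{Weakly dependent parameters}
Put $M(L)=\|\E R_1\|+2\sigma_Q\kappa(L)\,\E\|B_1\|^2$.

\begin{theorem}[Convergence under weak dependence]\label{t:weak}
Let $L_0\in U_{ad}$ and $\kappa_0=\kappa(L_0)$, and suppose that $\psi\kappa_0\le1/100$. Then $C$ has a unique minimizer $L^*$, and the following hold.
\begin{enumerate}
\item If $C(L)\le C(L_0)$, then $C$ is differentiable at $L$ and
\[
C(L)-C^*\le\frac{100\,\kappa_0}{\mu\sigma_R}\|\nabla C(L)\|_F^2 .
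\]
\item If $0<\eta\le\big(112\,\mu M(L_0)\kappa_0^{5/2}\big)^{-1}$, then the iterates~\eqref{pg} satisfy
\[
C(L_{k+1})-C^*\le\Big(1-\frac{\eta\mu\sigma_R}{200\,\kappa_0}\Big)\big(C(L_k)-C^*\big).
\]
\item Every adapted control satisfies $J(u)\ge\big(1-5\psi^2\kappa(L^*)\big)C^*$.
\end{enumerate}
\end{theorem}

The iterates thus converge to the best gain for the true, dependent parameters, with no residual error. By the third statement, this gain is nearly as good as any controller that observes all past parameters.

The next theorem shows that $\psi\kappa$ is the right quantity. For $0<\psi\le1$, let $\xi^\psi_t=(\alpha_t,\beta_t)\in\{-1,1\}^2$, where the pairs $(\alpha_t,\beta_{t+1})$, $t\ge0$, are i.i.d.\ with law $(1+\psi\alpha\beta)/4$. The joint law of the past and the future at time $t$ has density $1+\psi\alpha_t\beta_{t+1}$ with respect to the product of their laws. Hence this environment has $\psi(1)=\psi$, and it has $\psi(2)=0$.

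\begin{theorem}[The condition is optimal up to a constant]\label{t:sharp}\
\begin{enumerate}
\item For every $0<\psi\le1$, some finite problem driven by $\xi^\psi$, with $n=3$ and $m=2$, has a non-global local minimizer $L$ with $\psi\kappa(L)\le32$.
\item Consider finite problems driven by $\xi^\psi$, where $\psi$ is part of the input, $0\in U_{ad}$ and $\psi\kappa(0)\le34$. Unless $\mathrm{P}=\mathrm{NP}$, no algorithm computes $C^*$ within $\epsilon$ in time polynomial in the input length, $\kappa(0)$ and $1/\epsilon$.
\end{enumerate}
\end{theorem}

\subsection{Arbitrary stationary parameters}

\begin{theorem}[Every dependent environment is hard]\label{t:main}
Let $\xi$ be stationary and not i.i.d., and let $\Gamma>1$. There is a finite partition of the state space of $\xi$ such that the following hold for finite problems built on this partition, with $R=I$.
\begin{enumerate}
\item Some problem has a compact set $\mathcal K\subset U_{ad}$ with nonempty interior on which $C\ge\Gamma C^*$. The set $\mathcal K$ contains a local minimizer, $C$ is analytic near $\mathcal K$, and $\mathcal K$ is invariant under~\eqref{pg} for all small $\eta$.
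\item It is NP-hard to compute a number in $[C^*,\Gamma C^*]$, and to compute a gain with $C(L)\le\Gamma C^*$. This holds even when $0\in U_{ad}$ and both $C(0)$ and the entries of $A,B$ are bounded by a polynomial in the input length.
\item Suppose in addition that $\psi(k)\le1/2$ for some $k$. Then $U_{ad}$ is disconnected for some problem, and it is NP-hard to decide whether $U_{ad}\ne\emptyset$.
\end{enumerate}
\end{theorem}

Here $\xi$ and $\Gamma$ are fixed, and the polynomials may depend on them. For i.i.d.\ parameters, Theorem~\ref{t:weak} solves problems with the bounds in the second statement in polynomially many gradient steps. Combining the two theorems gives the characterization.

\begin{corollary}
For a stationary process $\xi$, the following are equivalent.
\begin{enumerate}
\item $\xi$ is i.i.d.
\item In every problem driven by $\xi$, each local minimizer in $U_{ad}$ is global.
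\item There is a finite $\Gamma$ such that, in every problem driven by $\xi$, each local minimizer in $U_{ad}$ has cost at most $\Gamma C^*$.
\end{enumerate}
\end{corollary}

\begin{remark}
Theorem~\ref{t:main} applies, for example, to a two-state Markov chain with arbitrarily small nonzero correlation, and to dependent processes in which any thousand coordinates are independent. It is a statement about the class of all problems driven by $\xi$, and individual problems may be well behaved. The problems we construct use the white noise $w$ as well as $\xi$.
\end{remark}

\section{An explicit example}\label{s:ex}
With dependent parameters, the past carries information about the future. A static gain can write this information into the state with one block and read it back with another. The benefit depends on the product of the two blocks, which is the source of non-convexity. This is a linear form of the signaling effect discovered by Witsenhausen~\cite{witsenhausen}.

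\subsection{Two building blocks}
Call a finite problem \emph{layered} if the state and the control split into blocks $x^{(j)},u^{(j)}$, $j\in\mathbb Z/\ell\mathbb Z$, the matrix $R$ is block diagonal, and
\[
x^{(j+1)}_{t+1}=\varepsilon^{(j)}_{t+1}\big(A^{(j)}_{t+1}x^{(j)}_t+B^{(j)}_{t+1}u^{(j)}_t\big).
\]
The $\varepsilon_t^{(j)}$ are fair signs contained in $w_t$, independent of each other and of all the matrices $A_s^{(i)},B_s^{(i)}$. Control blocks may be empty. We describe such a problem by the expression in parentheses, marking its output with a superscript $+$ and omitting time indices. Let $L^\circ$ denote the block diagonal part of $L$.

\begin{lemma}\label{l:layer}
In a layered problem, $C(L)\ge C(L^\circ)+\|L-L^\circ\|_F^2$.
\end{lemma}

Since $\Sigma_0=I$, the cost is the sum of the costs from the coordinate vectors. Under a block diagonal gain each of these trajectories occupies one layer at a time, so the signs can be ignored.

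The second block is a bilinear encoding of a familiar kind; compare~\cite{hillar}. We use positive 1-in-3 SAT, which is NP-complete~\cite[Problem LO4]{garey}. An instance is a list of triples of distinct Boolean variables. It is satisfiable if some assignment makes exactly one variable of each triple true.

\begin{lemma}\label{l:sat}
From such an instance one can compute, in polynomial time, integer matrices $G^1,\dots,G^r\in\R^{d\times d}$ with $d\ge4$ and $\|G^i\|\le2$, such that $q(a,b)=\sum_i(b\T G^ia)^2$ has the following properties.
\begin{enumerate}
\item If the instance is satisfiable, then $q(z,z)=0$ for some unit vector $z$.
\item Otherwise $q(a,b)\ge(a\T b)^2/(16d^2)$ for all $a,b$.
\end{enumerate}
\end{lemma}

\subsection{The example and its cost}
\noindent{\bf Set up:} The environment is $\xi^\psi$. Let $G_t$ be a $d\times d$ matrix contained in $w_t$, with $\E G=I$ and $\E G\T G\preceq2I$. Put $h=\psi/8$ and $\gamma=(1+h)^{-1/2}$, and let $\delta\in\R^d$. Layer $0$ has state $y\in\R$ and control $u\in\R^d$. Layer $1$ has state $(z,s)\in\R\times\R^d$ and control $u'\in\R$. The dynamics are
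\[
z^+=y,\qquad s^+=\alpha\,G(u+\delta y),\qquad y^+=\gamma(z+\beta u').
\]
The control weight is $R=\diag(R^0,1)$, where $R^0=3I-\E G\T G\succeq I$.

\noindent{\bf The cost:} Write a block diagonal gain as $u=(a-\delta)y$ and $u'=cz+b\T s$. Put
\[
p=a\T b,\qquad \nu=\Var(b\T Ga),\qquad f(a)=(a-\delta)\T R^0(a-\delta)+\E|Ga|^2 .
\]
A round trip from $y_t=1$ has expected cost $2+f(a)+c^2+p^2+\nu$. It ends at
\[
y_{t+2}=\gamma\big(1+c\beta_{t+2}+\alpha_{t+1}\beta_{t+2}\,b\T G_{t+1}a\big),
\]
whose second moment is $\gamma^2(1+c^2+2\psi p+p^2+\nu)$. Successive round trips are independent. The $d+1$ trajectories that start in layer $1$ pay $d+1+c^2+|b|^2$ in total at time $0$. They enter layer $0$ with total second moment $\gamma^2(1+c^2+|b|^2)$, independently of the later trips. Summing the geometric series gives
\begin{equation}\label{closed}
C=d+1+c^2+|b|^2+\frac{(2+h+c^2+|b|^2)\,(2+f(a)+c^2+p^2+\nu)}{h-c^2-2\psi p-p^2-\nu},
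\end{equation}
with $C=\infty$ if the denominator is not positive.

Put $W=2(2+h)/h=2+32/\psi$ and $C_0=d+1+W$. If $\delta=0$, then $f(a)=3|a|^2$ and $C(0)=C_0$. If moreover $\nu=c=0$, $b=-a$ and $|a|^2=\psi$, then
\begin{equation}\label{test}
\begin{aligned}
C&\le d+1+\psi+W\,\frac{(1+\psi/2)(1+2\psi)}{1+8\psi}\\
&\le d+2+W(1-\psi/2)\le C_0-15 .
\end{aligned}
\end{equation}

\subsection{Proof of Theorem~\ref{t:sharp}}
\begin{proof}
{\bf For 1.} Take $d=1$ and $G=1$. For a general gain, let $a$ refer to its block diagonal part. By Lemma~\ref{l:layer} and~\eqref{closed}, $C\ge C_0$ on the hyperplane $a=0$. By~\eqref{test} and continuity, for small $\delta>0$ some gain with $a<0$ has cost at most $C_0-14<32/\psi$.

Hence a minimizer of $C$ on the half-space $a\le0$ has $a<0$. It is a local minimizer with $\psi\kappa\le32$, and it is block diagonal by Lemma~\ref{l:layer}. Replacing $(a,b)$ by $(-a,-b)$ strictly decreases $f(a)=2(a-\delta)^2+a^2$ and changes nothing else in~\eqref{closed}. So this minimizer is not global.

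{\bf For 2.} Given an instance of Lemma~\ref{l:sat}, let $G$ be uniform on the list $I\pm\frac12G^i$, $1\le i\le r$, so that $\nu=q(a,b)/(4r)$. Take $\delta=0$, $\gamma^{-1}=1+1/(20d)$ and $\psi=8(\gamma^{-2}-1)$. All data are rational and $0.8/d\le\psi\le1/d$. Therefore $\kappa(0)=C_0=O(d)$ and $\psi\kappa(0)\le34$.

Let $\widetilde C$ be the cost of the same example with $G=I$, which is~\eqref{closed} with $\nu=0$. By Lemma~\ref{l:layer} we only need to compare block diagonal gains. For these, $C\ge\widetilde C$, and~\eqref{test} gives $\widetilde C^*\le C_0-15$.

Suppose the instance is satisfiable, with unit vector $z$. A minimizer of $\widetilde C$ has $a\ne0$. Replace $(a,b)$ by $(|a|z,\,pz/|a|)$. This preserves $|a|$ and $p$, does not increase $|b|$, and makes $\nu=0$. Thus $C^*=\widetilde C^*$.

Suppose the instance is unsatisfiable, and take a gain of finite cost. If $|p|\le\psi/64$, the denominator in~\eqref{closed} is at most $h(1+\psi/4)$, so
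\[
C\ge C_0-W\psi/4\ge C_0-9\ge\widetilde C^*+6 .
\]
If $|p|>\psi/64$, then $\nu\ge2^{-18}\psi^2/(rd^2)$. The numerator in~\eqref{closed} is at least $4$, and the denominator with $\nu=0$ is at most $h+\psi^2\le2\psi$. Hence $C-\widetilde C\ge\nu/\psi^2$. In both cases $C\ge\widetilde C^*+2^{-18}/(rd^2)$.

Computing $C^*$ and $\widetilde C^*$ within one fifth of this gap therefore decides satisfiability.
\end{proof}

\section{Convergence analysis under weak dependence}\label{s:weak}
Throughout this section $\psi\le1/100$ and $L\in U_{ad}$. We write $\kappa=\kappa(L)$, $M=M(L)$ and $A^L_t=A_t-B_tL$, and $x$ denotes the state process generated by $L$.

\subsection{A conditional cost identity}
Let $z\T\mathbf P_tz$ be the realized cost of $L$ from time $t$ on, when the state at time $t$ is $z$. Define
\[
\mathbf E_t=R_{t+1}L-B_{t+1}\T\mathbf P_{t+1}A^L_{t+1},\qquad
\mathbf S_t=R_{t+1}+B_{t+1}\T\mathbf P_{t+1}B_{t+1}.
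\]
These three random matrices depend only on $(\xi_s,w_s)_{s>t}$. Denote their means by $P,E,S$, and their conditional means given $\FF_t$ by $P_t,E_t,S_t$. Identity~\eqref{id} below is a conditional version of the cost difference formula of~\cite{fazel}.

\begin{lemma}\label{l:basic}
The set $U_{ad}$ is open. The matrices above are integrable, and almost surely
\begin{gather*}
\sigma_RI\preceq S\preceq MI,\qquad (1-\psi)S\preceq S_t\preceq(1+\psi)S,\qquad \nh{x}\le1.01\sqrt{\mu\kappa},\\
\|S^{-1/2}E\|\le\sqrt{\sigma_Q\kappa},\qquad \|S^{-1/2}(E_t-E)\|\le\psi\sqrt{\sigma_Q\kappa}.
\end{gather*}
Let $z,v$ be adapted, with $\nh z,\nh v<\infty$ and $z_{t+1}=A^L_{t+1}z_t-B_{t+1}v_t$. Then the expected cost of the trajectory $z$ with control $-Lz-v$ equals
\begin{equation}\label{id}
\E\,z_0\T Pz_0+\sum_{t\ge0}\E\big[2v_t\T E_tz_t+v_t\T S_tv_t\big].
\end{equation}
\end{lemma}

In the i.i.d.\ case $E_t=E$, and this matrix vanishes at every stationary point. Under dependence $E_t$ need not vanish even at the optimum. We measure its size by
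\[
e_1=\frac{\nh{(S^{-1/2}E_tx_t)_t}}{\sqrt{\mu\sigma_Q}},\qquad
e_2=\sup_t\operatorname*{ess\,sup}\frac{\|S^{-1/2}E_t\|}{\sqrt{\sigma_Q}},
\]
and we put $\theta=1.02(1+2e_2)$ and $g=\sum_t\E[E_tx_tx_t\T]$.

\subsection{Smoothness and small gradients}
\begin{lemma}\label{l:exp}
Let $x'$ be the state from $x_0$ under an adapted control $-Lx'-v$ of finite cost, and let $V=\nh{S^{1/2}v}^2$. Then $\sqrt{\sigma_Q}\,\nh{x'-x}\le\theta\sqrt V$. If $v_t=\Delta x'_t$ with $L+\Delta\in U_{ad}$, then $V\ge\mu\sigma_R\|\Delta\|_F^2$ and
\begin{equation}\label{exp}
\big|C(L+\Delta)-C(L)-2\langle g,\Delta\rangle-V\big|\le\big(\psi+2(e_1+e_2)\theta\big)V .
\end{equation}
\end{lemma}

\begin{lemma}[Smoothness]\label{l:smooth}
If $\|\Delta\|_F\le\frac17\sqrt{\sigma_Q/(M\kappa)}$, then $L+\Delta\in U_{ad}$ and
\[
|C(L+\Delta)-C(L)-2\langle g,\Delta\rangle|\le56\,\mu M\kappa^{5/2}\|\Delta\|_F^2 .
\]
In particular $\nabla C(L)=2g$. Moreover $\|\nabla C(L)\|_F\le3\mu\sqrt{M\sigma_Q}\,\kappa^{3/2}$.
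\end{lemma}

\begin{lemma}\label{l:small}
We have $\max(e_1,e_2)\le\|g\|_F/(\mu\sqrt{\sigma_Q\sigma_R})+2.02\,\psi\kappa$.
\end{lemma}

Inequality~\eqref{exp} holds for every admissible $L+\Delta$, however far from $L$. A small gradient therefore yields a global lower bound on $C$.

\subsection{Proof of Theorem~\ref{t:weak}}
\begin{proof}
{\bf Step 1:} Let $C(L)\le C(L_0)$, so that $\psi\kappa\le1/100$. Suppose first that $\|g\|_F\le\mu\sqrt{\sigma_Q\sigma_R}/20$. Lemma~\ref{l:small} gives $e_1,e_2\le0.071$, hence $\theta\le1.17$ and $\psi+2(e_1+e_2)\theta\le1/2$. By Lemma~\ref{l:exp}, for every $\Delta$,
\begin{equation}\label{strong}
C(L+\Delta)\ge C(L)+\langle\nabla C(L),\Delta\rangle+\tfrac12\mu\sigma_R\|\Delta\|_F^2 .
\end{equation}
Minimizing over $\Delta$ gives $C(L)-C^*\le\|\nabla C(L)\|_F^2/(2\mu\sigma_R)$.

In the remaining case $\|\nabla C(L)\|_F^2>\mu^2\sigma_Q\sigma_R/100$, and
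\[
C(L)=\mu\sigma_Q\kappa\le100\,\kappa_0\|\nabla C(L)\|_F^2/(\mu\sigma_R).
\]
This proves the first statement. A minimizer has $g=0$, so it is unique by~\eqref{strong}.

{\bf Step 2:} If $C(L)\le C(L_0)$, then $\kappa\le\kappa_0$ and $M\le M(L_0)$. Thus $\Delta=-\eta\nabla C(L)$ has norm at most $\frac3{112}\kappa^{-1}\sqrt{\sigma_Q/M}$. Lemma~\ref{l:smooth} gives
\[
C(L+\Delta)\le C(L)-\tfrac\eta2\|\nabla C(L)\|_F^2 .
\]
The second statement follows from the first by induction.

{\bf Step 3:} Take $L=L^*$, so that $e_1,e_2\le2.02\,\psi\kappa\le0.0202$. Write an adapted control of finite cost as $u=-Lx'-v$. Apply~\eqref{id} to $x'$, split $x'=x+(x'-x)$, and use Lemma~\ref{l:exp}:
\[
J(u)-C^*\ge-2e_1\sqrt{\mu\sigma_QV}+(1-\psi-2e_2\theta)V .
\]
The coefficient of $V$ is at least $0.9$. So the right side is at least $-e_1^2\mu\sigma_Q/0.9\ge-5\psi^2\kappa C^*$.
\end{proof}

\section{Analysis of arbitrary dependent environments}\label{s:dep}
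We first show that any dependence, accumulated over time, makes knowledge of the past arbitrarily valuable. We then make that knowledge available to a static gain only through a noisy linear channel, whose best use is hard to find.

Since $\xi$ is not i.i.d., there are sets $D_1,\dots,D_k$ with
\[
\Prob(\xi_1\in D_1,\dots,\xi_k\in D_k)\ne\prod_j\Prob(\xi_1\in D_j).
\]
Take the partition they generate, and merge its null cells into a non-null one. Replacing $\xi_t$ by its cell does not increase any $\psi(k)$. We may thus assume that $\xi$ has a finite alphabet $\AAA$ and a marginal $\pi$ with $\pi_{\min}=\min_i\pi_i>0$.

\subsection{The value of the past}
Let $\omega_j$ be independent fair signs, independent of $\xi$. Consider the scalar system with controls $u_j\in\R^{\AAA}$,
\begin{equation}\label{bet}
y_0=1,\qquad y_j=y_{j-1}+(1+\sigma\omega_j)\big(u_{j-1}(\xi_j)-\hat\pi\T u_{j-1}\big),\quad 1\le j\le T,
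\end{equation}
and the criterion $\E\big[y_T^2\,\one_F(\xi_{T+1},\dots,\xi_{T+K})\big]$. A control is \emph{blind} if $u_j=l_jy_j$ with deterministic vectors $l_j$. It is \emph{informed} if $u_j$ is a function of $(\xi_i,\omega_i)_{i\le j}$. Let $\Theta_0$ be the infimum of the criterion over blind controls.

\begin{lemma}\label{l:value}
For every $\epsilon>0$ there are positive integers $T,K,\sigma$, a rational probability vector $\hat\pi$ and a set $F\subset\AAA^K$ such that $\Theta_0>0$ and some informed control has criterion $\Theta_1\le\epsilon\Theta_0$.
\end{lemma}

The proof treats the control as a bet on the next symbol, in the spirit of Kelly~\cite{kelly}. It bounds the informed criterion by a Hellinger integral, the quantity used by Kakutani~\cite{kakutani} to detect singularity of measures.

\subsection{Access to the past through a noisy channel}
Fix the objects of Lemma~\ref{l:value} and put $\mathcal B=\AAA\times\{-1,1\}$. Let $\Omega\ge1$. Let $w_t$ consist of the layer signs, the sign $\omega_t$ and a finitely valued $d\times d$ matrix $G_t$, all independent. Define a layered problem with $R=I$ and $\ell=T+K+4$ layers as follows.
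\begin{itemize}
\item Layer $0$ holds a scalar $y$, and $y^+=\Omega y$.
\item Layer $1$ holds a scalar $y$ and has control $u\in\R^d$. It outputs $y^+=y$ and $s^+_\emptyset=Gu$, where $\emptyset$ is the empty word.
\item For $0\le j<T$, layer $2+j$ holds a scalar $y$ and vectors $s_v\in\R^d$, $v\in\mathcal B^j$. It has control $u\in\R^{\AAA}$ and outputs
\[
y^+=y+(1+\sigma\omega)\big(u(\xi)-\hat\pi\T u\big),\qquad s^+_{ve}=\one\{(\xi,\omega)=e\}\,s_v\quad(e\in\mathcal B).
\]
The last of these layers outputs only $y^+$.
\item For $0\le j\le K$, layer $T+2+j$ holds scalars $y_v$, $v\in\AAA^j$. It outputs $y^+_{vi}=\one\{\xi=i\}\,y_v$ if $j<K$, and $y^+=\Omega\sum_{v\in F}y_v$ if $j=K$.
\item The last layer holds a scalar and outputs $0$.
\end{itemize}

For a block diagonal gain $L$, start from $y=1$ in layer $0$, and let $\Omega^4\Theta(L)$ be the second moment on arrival in the last layer. Every other contribution to the cost passes through at most one factor $\Omega$. Therefore
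\begin{equation}\label{omega}
\Omega^4\Theta(L)\le C(L)\le\Omega^4\Theta(L)+\Omega^2C_1(L),
\end{equation}
where $C_1(L)$ is the cost for $\Omega=1$. All trajectories vanish after $\ell$ steps. So $C_1(L)$ is bounded by a polynomial in $d$, $\max\|G\|$ and $\|L\|$, which depends only on the objects of Lemma~\ref{l:value}.

For any gain $L$, let $a=a(L)\in\R^d$ be such that $L^\circ$ acts in layer $1$ as $u=ay$. The error with which a constant can be recovered linearly from $Ga$ is
\[
\chi(a)=\min_{b\in\R^d}\E(1-b\T Ga)^2\in[0,1].
\]

\begin{lemma}\label{l:channel}
Every block diagonal gain satisfies $\Theta(L)\ge\chi(a(L))\,\Theta_0$. Conversely, let $a\in\R^d$, let $b$ attain $\chi(a)$, and take a blind control with criterion $\Theta'$. Then some block diagonal gain with $a(L)=a$ satisfies
\[
\Theta(L)=\chi(a)\,\Theta'+(1-\chi(a))\,\Theta_1 .
\]
Its norm is at most $1+|a|+|b|$ times a constant that does not depend on $d$, $G$ or $\Omega$.
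\end{lemma}

Together with Lemma~\ref{l:layer} and~\eqref{omega}, this gives for every gain
\begin{equation}\label{lower}
C(L)\ge\Omega^4\,\chi(a(L))\,\Theta_0 .
\end{equation}

\subsection{Proof of Theorem~\ref{t:main}}
\begin{proof}
Apply Lemma~\ref{l:value} with $\epsilon=1/(10\Gamma)$. The resulting objects depend only on $\xi$ and $\Gamma$.

\noindent{\bf Step 1: a trap.} Take $d=2$ and, with independent fair signs $\zeta_1,\zeta_2,\zeta_3$,
\[
G=\begin{bmatrix}1+\zeta_1&3\zeta_2\\3\zeta_3&1\end{bmatrix}.
\]
The vector $Ga$ has mean $a$ and covariance $\diag(a_1^2+9a_2^2,\,9a_1^2)$. For $a_1\neq0$ and $\tau=a_2^2/a_1^2$, least squares gives
\[
\frac1{\chi(a)}=1+\frac1{1+9\tau}+\frac\tau9 .
\]
The right side is convex in $\tau$. It equals $2$ at $\tau=0$ and is below $5/4$ at $\tau=1$. Also $\chi(0)=1$, and $\chi(a)=0$ for $a=(0,1)$.

Let $\mathcal W$ be the closed set of gains with $|a_2|\le a_1$. By~\eqref{lower},
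\[
C\ge\tfrac12\Omega^4\Theta_0\ \text{ on }\mathcal W,\qquad C\ge\tfrac45\Omega^4\Theta_0\ \text{ on }\partial\mathcal W .
\]
Lemma~\ref{l:channel} with $a=(1,0)$ and $\Theta'\le1.1\,\Theta_0$ gives a gain in $\mathcal W$ with $\Theta\le0.6\,\Theta_0$. With $a=(0,1)$ it gives a gain with $\Theta=\Theta_1$. By~\eqref{omega}, for large $\Omega$,
\[
m_0:=\min_{\mathcal W}C\le0.7\,\Omega^4\Theta_0,\qquad C^*\le\Omega^4\Theta_0/(2\Gamma).
\]
Thus $C\ge\Gamma C^*$ on $\mathcal W$, and $m_0$ is attained at an interior point of $\mathcal W$, which is a local minimizer.

At a block diagonal gain, every product of $\ell$ closed-loop matrices vanishes. These matrices take finitely many values, so all such products have norm at most $1/2$ on a complex neighborhood of the gain. The series defining $C$ converges uniformly there. Hence $C$ is analytic on an open set $\mathcal O$ that contains all block diagonal gains.

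Let $\mathcal K=\{L\in\mathcal W:C(L)\le m_0+\delta\}$ with $0<\delta\le1$. These sets are compact and uniformly bounded. By Lemma~\ref{l:layer}, $\|L-L^\circ\|_F^2\le\delta$ on $\mathcal K$. So for small $\delta$, the set $\mathcal K$ has a compact neighborhood inside $\mathcal O\cap\operatorname{int}\mathcal W$, and it has nonempty interior. The first two derivatives of $C$ are bounded on this neighborhood. For small $\eta$, a gradient step from $\mathcal K$ therefore stays in $\mathcal W$ and does not increase $C$. Hence it stays in $\mathcal K$.

\noindent{\bf Step 2: hardness of approximation.} Given an instance of Lemma~\ref{l:sat}, let $G$ be uniform on the list $I\pm4dr\,G^i$, $1\le i\le r$. Then
\[
\E(1-b\T Ga)^2=(1-a\T b)^2+16d^2r\,q(a,b).
\]
If the instance is unsatisfiable, this is at least $(1-a\T b)^2+(a\T b)^2\ge1/2$. Hence $\chi\ge1/2$ everywhere, and $C^*\ge\Omega^4\Theta_0/2$.

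If the instance is satisfiable, then $\chi(z)=0$ is attained at $b=z$. Lemma~\ref{l:channel}, with the zero blind control, gives a gain of bounded norm with $\Theta=\Theta_1$. Choose the integer $\Omega$ to be a sufficiently large fixed polynomial in $d$ and $r$. Then~\eqref{omega} gives $C^*\le\Omega^4\Theta_0/(3\Gamma)$.

The problem is constructed in polynomial time from finitely many fixed rational constants. Its entries and $C(0)$ are polynomially bounded. A number in $[C^*,\Gamma C^*]$ decides satisfiability: divide it by $\Omega^4$ and compare it with a fixed rational in $(\Theta_0/3,\Theta_0/2)$. A gain with $C(L)\le\Gamma C^*$ also decides it. Indeed, $\chi(a(L))\le1/3$ in the satisfiable case by~\eqref{lower}, and $\chi$ is computed by least squares.

\noindent{\bf Step 3: stabilization.} Let $\psi(k)\le1/2$. Put $\Omega=1$ and fix a rational $\varrho$ with $4\le\varrho^2\Theta_0\le5$. Instead of discarding the scalar in the last layer, pass it through $k$ further scalar layers, multiply it by $\varrho$, and feed it to layer $0$.

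Under a block diagonal gain, the $i$-th round trip from layer $0$ multiplies $y^2$ by a variable $Z_i\ge0$ with mean $\varrho^2\Theta(L)$. The time intervals on which different $Z_i$ depend are at least $k$ apart. By~\eqref{mix},
\[
\big(\tfrac12\varrho^2\Theta(L)\big)^N\le\E[Z_1\cdots Z_N]\le\big(\tfrac32\varrho^2\Theta(L)\big)^N .
\]
Incomplete trips contribute bounded factors. So the cost is finite if $\Theta(L)=\Theta_1$, because $\frac32\varrho^2\Theta_1\le3/4$. It is infinite if $\chi(a(L))\ge1/2$, and Lemma~\ref{l:layer} extends this conclusion to all gains.

With $G$ as in Step 2, the set $U_{ad}$ is therefore nonempty exactly when the instance is satisfiable. With $d=1$ and $G=1$, we have $\chi(\pm1)=0$ and $\chi(0)=1$. Then $U_{ad}$ meets both sides of the hyperplane $a=0$ but not the hyperplane, so it is disconnected.
\end{proof}

\section{Conclusions}
Among stationary environments, the i.i.d.\ ones are the only ones for which policy gradient over static gains finds the optimum of every LQ problem with random parameters. For a single problem the guarantee survives dependence of order $1/\kappa$, and this order cannot be improved.

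Two questions remain open. Our constructions use white noise in addition to the environment, and we do not know whether Theorem~\ref{t:main} holds when the parameters are functions of $\xi_t$ alone. Theorem~\ref{t:weak} assumes exact gradients, and the sample complexity of its model-free version has yet to be determined.

\appendix
\section{Proofs of the lemmas}\label{s:app}

\subsection{Proofs in Section~\ref{s:ex}}
\begin{proof}[Proof of Lemma~\ref{l:layer}]
Condition on everything except $x_0$ and the layer signs, and let $X_t$ be the conditional mean of $x_tx_t\T$. We have $X_0=I$, and the signs make every later $X_t$ block diagonal. With $N=A^{(j)}_{t+1}-B^{(j)}_{t+1}L_{jj}$, the blocks satisfy
\[
X^{(j+1)}_{t+1}=NX^{(j)}_tN\T+\sum_{i\ne j}\big(B^{(j)}_{t+1}L_{ji}\big)X^{(i)}_t\big(B^{(j)}_{t+1}L_{ji}\big)\T .
\]
By induction, $X_t$ dominates the corresponding matrix for $L^\circ$. The conditional cost at time $t$ is
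\[
\sum_j\tr\big[X_t^{(j)}(I+L_{jj}\T R_{jj}L_{jj})\big]+\sum_{i\ne j}\tr\big[X_t^{(i)}L_{ji}\T R_{jj}L_{ji}\big].
\]
The first sum is at least the conditional cost of $L^\circ$ at time $t$. The second is nonnegative, and at $t=0$ it is at least $\|L-L^\circ\|_F^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:sat}]
Index the variables by $2,\dots,d$, and encode true as $1$ and false as $-1$. Satisfying assignments are the sign vectors $x$ with $x_1=1$ and $x_1+x_i+x_j+x_k=0$ for each triple $\{i,j,k\}$. Let the matrices represent the bilinear forms
\[
b_ia_1-b_1a_i,\qquad b_ia_i-b_1a_1\quad(2\le i\le d),
\]
and $(b_1+b_i+b_j+b_k)a_1$ for each triple. Their norms are at most $2$. For a satisfying $x$, all the forms vanish at $a=b=x/\sqrt d$.

Suppose that $\sqrt{q(a,b)}<|a_1b_1|/3$. Rescale so that $a_1=b_1=1$. Then
\[
|b_i^2-1|\le|b_i|\,|b_i-a_i|+|a_ib_i-1|<(|b_i|+1)/3,
\]
so $b_i$ is within $1/3$ of a sign $x_i$. For each triple, $1+x_i+x_j+x_k$ is an even integer of modulus less than $4/3$, hence zero. So the instance is satisfiable.

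For an unsatisfiable instance we conclude that $|a_1b_1|\le3\sqrt q$. Hence $|a_ib_i|\le4\sqrt q$ for all $i$, and $|a\T b|\le4d\sqrt q$.
\end{proof}

\subsection{Proofs in Section~\ref{s:weak}}
By~\eqref{mix}, every adapted trajectory $z$ with control $u$ has expected cost at least
\begin{equation}\label{coer}
(1-\psi)\big(\sigma_Q\nh z^2+\sigma_R\nh u^2\big).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{l:basic}]
For an arbitrary gain, put $a_t=\E\|A^L_t\cdots A^L_1\|_F^2$. By~\eqref{mix}, $a_t$ is finite and $a_{t+s}\le(1+\psi)a_ta_s$. It is a polynomial in $L$. By~\eqref{mix} and~\eqref{coer}, the cost is finite if and only if $\sum_ta_t<\infty$. This holds if and only if $(1+\psi)a_t<1$ for some $t\ge1$, which is an open condition.

Now let $L\in U_{ad}$. From $C(L)=\tr(P\Sigma_0)$ we get $\|P\|\le\sigma_Q\kappa$. From~\eqref{coer} we get $\nh x^2\le\mu\kappa/(1-\psi)$. Conditioning on $\FF_1$ gives
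\[
\E R_1\preceq S\preceq\E R_1+(1+\psi)\E[B_1\T PB_1]\preceq MI .
\]
Put
\[
\mathbf H_t=\begin{bmatrix}\mathbf P_t&\mathbf E_t\T\\ \mathbf E_t&\mathbf S_t\end{bmatrix}.
\]
For vectors $z,v$, let $u=-Lz-v$ and $z^+=A^L_{t+1}z-B_{t+1}v$. Expanding the squares gives
\begin{equation}\label{path}
z\T Q_{t+1}z+u\T R_{t+1}u+(z^+)\T\mathbf P_{t+1}z^+=z\T\mathbf P_tz+2v\T\mathbf E_tz+v\T\mathbf S_tv .
\end{equation}
Thus $\mathbf H_t\succeq0$. It is integrable because its diagonal blocks are. Its mean $H$ is positive semi-definite, which gives $\|S^{-1/2}E\|^2\le\|P\|$.

By~\eqref{mix}, $-\psi H\preceq\E[\mathbf H_t\mid\FF_t]-H\preceq\psi H$. This contains the bounds on $S_t$. Evaluating it at $(z,v)$ and $(z,-v)$ gives
\[
2|v\T(E_t-E)z|\le\psi\,(z\T Pz+v\T Sv).
\]
Optimizing over $v$ yields $\|S^{-1/2}(E_t-E)\|\le\psi\|P\|^{1/2}$.

Finally, evaluate~\eqref{path} at $(z_t,v_t)$, take expectations, and sum over $t<N$. The terms in $\mathbf P$ telescope, and $\E z_N\T\mathbf P_Nz_N\le(1+\psi)\|P\|\,\E|z_N|^2\to0$. This proves~\eqref{id}.
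\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:exp}]
By~\eqref{coer}, $\nh{x'}$ and $\nh v$ are finite. The difference $z=x'-x$ starts from $0$ and satisfies $z_{t+1}=A^L_{t+1}z_t-B_{t+1}v_t$. Put $D=\sigma_Q\nh z^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
\sum_t\E|v_t\T E_tz_t|\le e_2\sqrt{VD}.
\end{equation}
Applying~\eqref{id} and~\eqref{coer} to $z$ gives $(1-\psi)D\le2e_2\sqrt{VD}+(1+\psi)V$. Hence
\[
\sqrt D\le\Big(\frac{2e_2}{1-\psi}+\sqrt{\frac{1+\psi}{1-\psi}}\Big)\sqrt V\le\theta\sqrt V .
\]

Now let $v=\Delta x'$. The term $t=0$ shows that $V\ge\mu\|S^{1/2}\Delta\|_F^2\ge\mu\sigma_R\|\Delta\|_F^2$. Applying~\eqref{id} to $x'$ gives
\begin{multline*}
C(L+\Delta)-C(L)-2\langle g,\Delta\rangle\\
=\sum_t\E\big[v_t\T S_tv_t+2v_t\T E_tz_t+2(\Delta z_t)\T E_tx_t\big].
\end{multline*}
The first term sums to within $\psi V$ of $V$. The second is controlled by~\eqref{cs}. For the third,
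\[
\sum_t\E|(\Delta z_t)\T E_tx_t|\le\|S^{1/2}\Delta\|\,\nh z\,e_1\sqrt{\mu\sigma_Q}\le e_1\sqrt{VD}.
\]
Since $\sqrt{VD}\le\theta V$, inequality~\eqref{exp} follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:smooth}]
Lemma~\ref{l:basic} gives $e_2\le1.01\sqrt\kappa$ and $e_1\le e_2\nh x/\sqrt\mu\le1.03\,\kappa$. Hence $\theta\le3.1\sqrt\kappa$ and $1+\psi+2(e_1+e_2)\theta\le14\kappa^{3/2}$.

Let $\Delta$ lie in the stated ball, and suppose that $L+\Delta\in U_{ad}$. By Lemma~\ref{l:exp},
\[
\sqrt V\le\sqrt M\|\Delta\|_F\big(\nh x+\nh{x'-x}\big)\le1.01\sqrt{M\mu\kappa}\,\|\Delta\|_F+\tfrac{3.1}{7}\sqrt V .
\]
Thus $V\le4M\mu\kappa\|\Delta\|_F^2$, and~\eqref{exp} gives the asserted inequality.

In particular, $C$ is bounded on the admissible part of the ball. That part is closed by lower semicontinuity. It is also relatively open and nonempty, so it is the whole ball. Lastly,
\[
2\|g\|_F\le2\sqrt M\,e_1\sqrt{\mu\sigma_Q}\,\nh x\le3\mu\sqrt{M\sigma_Q}\,\kappa^{3/2}.\qedhere
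\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:small}]
Put
\[
\alpha=\frac{\nh{S^{-1/2}Ex}}{\sqrt{\mu\sigma_Q}},\qquad
\beta=\frac{\nh{(S^{-1/2}(E_t-E)x_t)_t}}{\sqrt{\mu\sigma_Q}}.
\]
Lemma~\ref{l:basic} gives $\beta\le1.01\,\psi\kappa$. The term $t=0$ in $\alpha$ gives $\|S^{-1/2}E\|_F\le\alpha\sqrt{\sigma_Q}$. Therefore
\begin{align*}
\mu\sigma_Q(\alpha^2-\alpha\beta)&\le\sum_t\E\big[x_t\T E\T S^{-1}E_tx_t\big]\\
&=\langle S^{-1/2}E,S^{-1/2}g\rangle\le\alpha\sqrt{\sigma_Q/\sigma_R}\,\|g\|_F .
\end{align*}
So $\alpha\le\beta+\|g\|_F/(\mu\sqrt{\sigma_Q\sigma_R})$. The claim follows from $e_1\le\alpha+\beta$ and $e_2\le\alpha+\psi\sqrt\kappa$.
\end{proof}

\subsection{Proofs in Section~\ref{s:dep}}
\begin{proof}[Proof of Lemma~\ref{l:value}]
{\bf Step 1: the singular part.} Extend the law of $\xi$ to a shift-invariant measure $\mathsf P$ on $\AAA^{\mathbb Z}$, and take its Lebesgue decomposition with respect to $\pi^{\otimes\mathbb Z}$. The shift is invertible and preserves both measures, so both parts are invariant. The density of the absolutely continuous part is then invariant, hence constant, because $\pi^{\otimes\mathbb Z}$ is ergodic. Thus
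\[
\mathsf P=(1-\lambda)\,\pi^{\otimes\mathbb Z}+\lambda\,\mathsf P',
\]
where $\lambda>0$ since $\xi$ is not i.i.d. The probability measure $\mathsf P'$ is stationary, has marginal $\pi$, and is singular to $\pi^{\otimes\mathbb Z}$.

Approximate a separating set by cylinders and shift them. This gives sets $F_k\subset\AAA^k$ with $\mathsf P'(F_k)\to1$ and $\pi^{\otimes k}(F_k)\to0$. Write $\E'$ for the expectation when $\xi$ has law $\mathsf P'$.

{\bf Step 2: blind controls.} Fix an integer $\sigma\ge2$ with $\pi_{\min}\log(\sigma^2/4)\ge\log2$, and put $\varphi(h)=(1+h)^2+\sigma^2h^2$. Note that $\varphi\ge1/2$. Suppose that $u_{j-1}=l_{j-1}y_{j-1}$, where $l_{j-1}$ depends at most on $\xi_1,\dots,\xi_{j-1}$. Averaging~\eqref{bet} over $\omega$ gives
\[
\E[y_T^2\mid\xi]=\prod_{j=1}^T\varphi\big(h_j(\xi_j)\big),\qquad h_j(i)=l_{j-1}(i)-\hat\pi\T l_{j-1}.
\]
We claim that every vector $h$ with $\hat\pi\T h=0$ satisfies
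\[
\sum_i\pi_i\log\varphi(h(i))\ge-\|\pi-\hat\pi\|_1 .
\]
If some $|h(i)|$ exceeds $1/2$, the sum is at least $\pi_{\min}\log(\sigma^2/4)-\log2\ge0$. Otherwise we use $\varphi(s)\ge1+2s+4s^2\ge e^{2s}$ for $|s|\le1/2$. The sum is then at least $2(\pi-\hat\pi)\T h\ge-\|\pi-\hat\pi\|_1$. This proves the claim. By Jensen's inequality, every blind control satisfies
\begin{equation}\label{blind}
\E'y_T^2\ge\exp(-T\|\pi-\hat\pi\|_1).
\end{equation}

{\bf Step 3: an informed control.} Put $c=2\pi_{\min}^3/(1+\sigma^2)<1$ and
\[
\rho_j(i)=\mathsf P'(\xi_j=i\mid\xi_1,\dots,\xi_{j-1})/\pi_i,
\]
with $\rho_j\equiv1$ on $\mathsf P'$-null histories. Choose $l_{j-1}(i)=-\frac c2(\rho_j(i)-1)$. Then $\pi\T l_{j-1}=0$.

On $(0,1/\pi_{\min}]$, the second derivative of $\rho^{-c}$ is at least $c\,\pi_{\min}^3$. Taylor's formula at $\rho=1$ therefore gives
\[
\varphi\big(-\tfrac c2(\rho-1)\big)=1-c(\rho-1)+\tfrac c2\pi_{\min}^3(\rho-1)^2\le\rho^{-c}.
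\]
Along a word $v$ with $\mathsf P'(v)>0$, the product of the $\rho_j(v_j)$ equals $\mathsf P'(v)/\pi^{\otimes T}(v)$. So for $\hat\pi=\pi$,
\[
\E'y_T^2\le\sum_{v\in\AAA^T}\mathsf P'(v)^{1-c}\,\pi^{\otimes T}(v)^c\le\pi^{\otimes T}(F_T)^c+\big(1-\mathsf P'(F_T)\big)^{1-c}.
\]
The last step is H\"older's inequality on $F_T$ and on its complement. The right side tends to $0$, and we fix $T$ so that it is below $\epsilon/8$.

Now fix a rational probability vector $\hat\pi$ close to $\pi$. By continuity the same feedback rule still has $\E'y_T^2<\epsilon/8$, and the right side of~\eqref{blind} is at least $1/2$.

{\bf Step 4: return to $\mathsf P$.} For each of the finitely many words $v\in\AAA^T$, as $K\to\infty$,
\[
\mathsf P\big((\xi_1,\dots,\xi_T)=v,\ (\xi_{T+1},\dots,\xi_{T+K})\in F_K\big)\longrightarrow\lambda\,\mathsf P'(v).
\]
Take $F=F_K$ with $K$ large. These probabilities are then at least $\lambda\mathsf P'(v)/2$ for all $v$, so $\Theta_0\ge\lambda/4$. The criterion of the fixed informed control tends to $\lambda\E'y_T^2<\lambda\epsilon/8$. For large $K$ it is therefore at most $\epsilon\Theta_0$.
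\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:channel}]
By linearity take $\Omega=1$. By stationarity, shift time so that the trajectory is in layer $2+j$ at time $j$. Let $v_j\in\mathcal B^j$ be the history $(\xi_i,\omega_i)_{1\le i\le j}$. In layer $2+j$ we have $s_{v_j}=Ga$, and all other $s_v$ vanish. Here $G$ is independent of $(\xi,\omega)$. The block diagonal gains therefore produce exactly the controls
\[
u_j=l_jy_j+N_{v_j}Ga,
\]
with arbitrary deterministic vectors $l_j$ and matrices $N_v$.

By superposition, $y_T=Y_T+\zeta\T Ga$. Here $Y$ is the trajectory of~\eqref{bet} under the blind control $(l_j)$, and the vector $\zeta$ depends only on $(\xi,\omega)$. Conditionally on $(\xi,\omega)$, the mean of $y_T^2$ is at least $\chi(a)Y_T^2$. Multiplying by $\one_F$ and averaging proves the lower bound.

For the converse, put $X=b\T Ga$. The normal equations give $\E[X(1-X)]=0$. Since $\E(1-X)^2=\chi(a)$, it follows that $\E X^2=1-\chi(a)$. Let $(l_j)$ be the given blind control. Let $u'_j(v_j)$ and $Y'_j(v_j)$ be the informed control of Lemma~\ref{l:value} and its trajectory. For $v\in\mathcal B^j$, choose
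\[
N_v=\big(u'_j(v)-l_jY'_j(v)\big)\,b\T .
\]
This gain has the asserted norm bound. By induction on $j$,
\[
y_j=(1-X)Y_j+XY'_j,\qquad u_j=(1-X)\,l_jY_j+Xu'_j .
\]
Since $X$ is independent of $(\xi,\omega)$ and orthogonal to $1-X$, we obtain $\Theta(L)=\chi(a)\Theta'+(1-\chi(a))\Theta_1$.
\end{proof}

\end{document}
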